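\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\sgn}{sign}

\title{Online Multi-kernel Tracking under Unknown Shift-invariant Dynamics:\\ Dimension-free Minimax Regret via Random Features}
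\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret bounds for online kernel learning charge for every movement of the target function. They are therefore vacuous for a field that is transported or dispersed by a fixed physical law, since such a field moves at every step. This paper asks whether a function can be tracked when its law of motion is known only to be non-expansive and to commute with shifts of the input. A single random feature scheme (termed SWiRF) is shown to do so, with regret that does not depend on the input dimension. Against all linear laws, its regret over $T$ slots is $\mathcal{O}(\sqrt{T\log T})$, and its updates take polylogarithmic amortized time per feature and slot. Against all nonlinear laws, its regret is $\mathcal{O}(T/\log\log T)$. Both rates are proved minimax optimal up to constants for the Gaussian kernel, whereas without shift invariance even linear laws force regret $\Omega(T)$. The guarantees extend to kernel dictionaries, and to functions that obey their law only approximately.
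\end{abstract}

\noindent\textbf{Keywords:} Online learning, reproducing kernel Hilbert space, random features, dynamic regret, non-expansive maps, minimax rates.

\section{Introduction}

Many streaming tasks amount to learning a function that evolves while it is being sampled. A pollutant drifts with the wind, heat diffuses, and a wave disperses, while the learner sees one noisy value per slot, at a location it does not choose. Reproducing kernel Hilbert spaces (RKHSs) are a flexible model for such functions, and random features (RFs) make them affordable online \citep{rahimi}. \citet{shen} brought RFs together with online multi-kernel learning (MKL), with the aim of tracking nonlinear functions whose dynamics are unknown. Their AdaRaker has sub-linear dynamic regret when the accumulated variation of the environment is sub-linear.

That condition asks the function to be nearly at rest most of the time. A profile translating at constant speed violates it, although its motion is entirely predictable. It is more natural to charge only for the motion that no fixed law explains. This is well understood when the law is given \citep{hall}. When it is not, some restriction is necessary, because any orthonormal sequence of functions is the orbit of a linear contraction. The restriction studied here is the one already placed on the kernels by RF methods, namely \emph{shift invariance}: the law is the same at every location.

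The \emph{goal} of this paper is to determine how well a function can be tracked under this symmetry and non-expansiveness alone. There are two obstacles: i) the laws form a nonparametric class of maps on an infinite-dimensional space, so they cannot be enumerated or gridded; and, ii) the state is seen only through one scalar per slot, so the law cannot be identified. Table~\ref{tab:rates} gives the answer.

\begin{table}[h]
\centering
\begin{tabular}{l||c}
\hline
\textbf{Unknown non-expansive law} & \textbf{Minimax regret}\\ \hline\hline
linear and shift-invariant & $\Theta(\sqrt{T\log T})$\\ \hline
nonlinear and shift-invariant & $\Theta(T/\log\log T)$\\ \hline
linear, without symmetry & $\Theta(T)$\\ \hline
\end{tabular}
\caption{Gaussian kernel and absolute loss, in the worst case over the input dimension (Corollary~\ref{cor}).}
\label{tab:rates}
\end{table}

\subsection{Related works}

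Three lines of work bear on these results.

\medskip\noindent\textbf{Online kernel learning with moving benchmarks.} \citet{shen} bound the dynamic regret through the variation of the losses, or through the number of switches of the benchmark. For the square loss, bounds in terms of the RKHS path length $\sum_t\|f_{t+1}-f_t\|$ were obtained by \citet{baby}, \citet{rokhlin25}, and \citet{rokhlin26}. For a function in steady motion, the number of switches and the path length both grow linearly with $T$.

\medskip\noindent\textbf{Learning with dynamical models.} \citet{hall} measure the path length relative to a known non-expansive model, and \citet{zhang18} attain regret $\mathcal{O}(\sqrt{T(1+V)})$ in terms of this quantity $V$. \citet{hall} also learn the model within finite or parametric families, in general by a grid whose size is exponential in the number of parameters. Temporal structure can instead be supplied through a dictionary \citep{zhang23} or a kernel on time \citep{jacobsen}. The former is closest to our linear result, in which each RF competes with a continuum of damped sinusoids. Unknown systems have also been predicted or denoised without being identified, both in the linear case \citep{hazan,ostrovskii} and in the non-expansive case \citep{dogariu}. There the observation map is fixed, and the guarantees depend on the order, the spectrum, or an observability constant of the system. \citet{mcgoff} study the asymptotic complexity of families of dynamical models through their entropy. To our knowledge, none of these results gives sub-linear regret for the nonlinear class in Table~\ref{tab:rates}.

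\medskip\noindent\textbf{Tools.} The algorithm uses potential-based prediction \citep{orabona,foster}, the summation of learners \citep{cutkosky}, and dyadic intervals \citep{daniely}. Its implementation follows the divide-and-conquer pattern of relaxed multiplication \citep{hoeven}. The nonlinear analysis draws on the logarithmic cost of triangular truncation \citep{kwapien}, and on a fourth-moment uniformity norm as in \citep{gowers}. Averaging Riesz products against a signed measure, which is one step of our lower bound, is due to \citet{drury} and \citet{mela}.

\subsection{Our contributions}

\textbf{c1)} An RF-based online MKL scheme (termed \textbf{SWiRF}) is developed that competes with all linear shift-invariant non-expansive laws at once. Its regret is within a factor $\mathcal{O}(\sqrt{\log T})$ of the bound for a known law. It allows kernels and laws to be superposed and switched, and it needs polylogarithmic amortized update time per feature.

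\textbf{c2)} The same scheme is shown to have regret $\mathcal{O}(T/\log\log T)$ against all \emph{nonlinear} shift-invariant non-expansive laws. No eigenvalue decay is assumed, and neither the inputs nor their dimension need be bounded.

\textbf{c3)} Matching lower bounds are proved. In particular, for \emph{every} sequence of $T$ binary labels we construct a shift-invariant non-expansive law whose orbit predicts all of them with margin $\Omega(1/\log\log T)$.

\medskip\noindent\textbf{Outline.} Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:lin} develops SWiRF and analyzes it under linear dynamics. Section~\ref{sec:nonlin} treats nonlinear dynamics and lower bounds, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\medskip\noindent\textbf{Notation.} Bold letters denote vectors and matrices, $\be_t$ is the $t$th canonical vector, and $j=\sqrt{-1}$. Intervals of slots consist of integers. The integral $\int_{\TT}\cdot\,dz$ is the average over the unit circle, $[a]^+:=\max\{a,0\}$, and $\mathbf{1}\{\cdot\}$ is the indicator. The constants $c,C>0$ and those in $\mathcal{O}(\cdot)$ are absolute.

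\section{Preliminaries and Problem Statement}\label{sec:pre}

Consider a real shift-invariant kernel $\kappa(\bx-\bx')=\int e^{j\bv^\top(\bx-\bx')}\pi(\bv)\,d\bv$ on $\R^d$, where $\pi$ is an even probability density. Its RKHS $\cH$ consists of the functions
\begin{equation}\label{eq:spec}
f(\bx)=\int\beta(\bv)e^{j\bv^\top\bx}\pi(\bv)\,d\bv,\qquad \beta(-\bv)=\overline{\beta(\bv)},\qquad \|f\|^2=\int|\beta|^2\pi<\infty .
\end{equation}
We call $\beta$ the spectrum of $f$, and note that $|f(\bx)|\le\|f\|$. The shift $(S_{\bu}f)(\bx):=f(\bx+\bu)$ multiplies the spectrum by $e^{j\bv^\top\bu}$, and is an isometry of $\cH$.

Let $\cD(\cH)$ collect the maps $\Phi:\cH\to\cH$ such that, for all $f,g\in\cH$ and $\bu\in\R^d$,
\begin{equation}\label{eq:law}
\|\Phi(f)-\Phi(g)\|\le\|f-g\|\qquad\text{and}\qquad\Phi(S_{\bu}f)=S_{\bu}\Phi(f).
\end{equation}
Since $\pi$ is a density, zero is the only element of $\cH$ fixed by all shifts, and hence $\Phi(0)=0$. Let $\cD_{\rm lin}(\cH)$ collect the linear members of $\cD(\cH)$. As is standard, these are the Fourier multipliers $\beta\mapsto a\beta$ with $|a(\bv)|\le1$ and $a(-\bv)=\overline{a(\bv)}$. Examples are transport, with $a(\bv)=e^{-j\bv^\top\mathbf{c}}$; diffusion, with $a(\bv)=e^{-\|\bv\|^2}$; and propagation under an arbitrary dispersion relation, with $|a|=1$.

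The learner knows the horizon $T\ge2$ and a dictionary of kernels $\{\kappa_p\}_{p=1}^P$, with densities $\pi_p$ and RKHSs $\cH_p$. In slot $t$ it receives $\bx_t$, predicts $\hat y_t\in\R$, and then observes a loss $\cL_t:\R\to\R$. Its dynamic regret against functions $\{f_t\}$ is
\begin{equation}
\Reg(T):=\sum_{t=1}^T\cL_t(\hat y_t)-\sum_{t=1}^T\cL_t\big(f_t(\bx_t)\big).
\end{equation}
Following \citet{hall}, the \emph{residual variation} of $\{f_t\}$ on an interval $J$, relative to a law $\Phi$, is
\begin{equation}\label{eq:V}
V:=\sum_{t:\ t,\,t+1\in J}\|f_{t+1}-\Phi(f_t)\|.
\end{equation}
We call $\{f_t\}$ an \emph{orbit} of $\Phi$ if $V=0$. The data need not be generated by any law. The functions and the law are both chosen in hindsight.

\section{Online MKL under Linear Dynamics}\label{sec:lin}

The scheme of this section performs \textbf{s}pectral \textbf{w}h\textbf{i}tening of its own residuals along \textbf{r}andom \textbf{f}eatures, whence the name SWiRF.

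\subsection{SWiRF for online MKL}

Let the residual $\rho_t$ be a subgradient of $\cL_t$ at $\hat y_t$. For convex losses,
\begin{equation}\label{eq:linearize}
\Reg(T)\le\sum_{t=1}^T\rho_t\hat y_t-\sum_{t=1}^T\rho_tf_t(\bx_t).
\end{equation}
It thus suffices to keep the first sum bounded while making the residuals nearly uncorrelated with every benchmark. For an interval $J$, define the space-time transform
\begin{equation}\label{eq:G}
G_J(\bv,z):=\sum_{t\in J}\rho_t\,e^{j\bv^\top\bx_t}z^t .
\end{equation}
If $f_t$ has spectrum $a^t\beta$, the second sum in \eqref{eq:linearize} equals $\int\beta(\bv)G_{[1,T]}(\bv,a(\bv))\pi(\bv)\,d\bv$. At each frequency, the unknown law only selects a point of the unit disk. Keeping $G_J(\bv,\cdot)$ small on the circle therefore handles all linear laws together.

To this end, draw $D$ frequencies independently from each $\pi_p$. Let $\cI$ collect the dyadic intervals $[(b-1)2^i+1,\,b2^i]$ contained in $[1,T]$, and set
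\[
W:=PD|\cI|\le2PDT,\qquad q:=\lceil\ln(4PDT^3)\rceil .
\]
For each drawn $\bv$, each $I=[\underline I,\bar I]\in\cI$ and each $t\in I$, define the potential that would result from a residual $\rho$ in slot $t$ as
\begin{equation}\label{eq:psi}
\psi_t^{\bv,I}(\rho):=\int_{\TT}\left(\frac{\big|G_{[\underline I,t-1]}(\bv,z)+\rho\,e^{j\bv^\top\bx_t}z^t\big|^2+2q(\bar I-t)}{2q|I|}\right)^{q}dz .
\end{equation}
With the outer sum running over all $PD$ frequencies, SWiRF predicts
\begin{equation}\label{eq:pred}
\hat y_t:=\frac1{2W}\sum_{\bv}\ \sum_{I\in\cI:\,t\in I}\Big[\psi_t^{\bv,I}(-1)-\psi_t^{\bv,I}(1)\Big].
\end{equation}
The steps are listed as Algorithm~\ref{alg}. There is no stepsize to tune, and no law is ever estimated.

\begin{algorithm}[h]
\caption{SWiRF for online MKL under unknown dynamics}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} kernels $\{\kappa_p\}_{p=1}^P$, horizon $T$, and number of features $D$.
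\State Draw $D$ frequencies from each $\pi_p$.
\For{$t=1,\ldots,T$}
\State Receive $\bx_t$, and form $e^{j\bv^\top\bx_t}$ for each drawn $\bv$.
\State Evaluate $\psi_t^{\bv,I}(\pm1)$ for each drawn $\bv$ and each $I\in\cI$ containing $t$.
\State Predict $\hat y_t$ via \eqref{eq:pred}.
\State Observe $\cL_t$, and record a subgradient $\rho_t$ at $\hat y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Memory requirement and computational complexity.} Evaluating \eqref{eq:psi} on a grid would take at least $|I|$ operations per feature and slot. The polynomial form of the potential avoids this.

\begin{lemma}\label{lem:fast}
SWiRF can be implemented exactly with $\mathcal{O}(PD(d+q^6))$ amortized arithmetic operations per slot, while storing $\mathcal{O}(PD(d+q^3T))$ numbers.
\end{lemma}
\begin{proof} See Appendix~\ref{app:fast}. \end{proof}

Up to logarithmic factors, the running time is thus the $\mathcal{O}(dDP)$ of the static RF learner in \citep{shen}. The memory is larger, as it grows with the horizon.

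\subsection{Dynamic regret analysis of SWiRF}

The analysis rests on three conditions.

\smallskip\noindent\textbf{(as1)} \emph{Each $\cL_t$ is convex and $1$-Lipschitz, with $\cL_t(0)-\inf\cL_t\le1$.}

\smallskip\noindent\textbf{(as2)} \emph{The inputs, the losses and the benchmark do not depend on the drawn frequencies.}

\smallskip\noindent\textbf{(as3)} \emph{Each $\kappa_p$ is real and shift-invariant, with a spectral probability density $\pi_p$.}

\smallskip The absolute, hinge, logistic and Huber losses satisfy (as1) for labels in $[-1,1]$. Under (as2) the data are otherwise arbitrary, and the benchmark may depend on all of them. Gaussian, Laplacian and Cauchy kernels satisfy (as3).

The first step is to show that the residuals behave like white noise along every feature.

\begin{lemma}\label{lem:white}
Under (as1), SWiRF guarantees $\sum_{t=1}^T\rho_t\hat y_t\le1$. Moreover, for every drawn $\bv$ and every interval $J\subseteq[1,T]$,
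\begin{equation}\label{eq:white}
\max_{|z|=1}|G_J(\bv,z)|\le21\sqrt{q|J|}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:white}. \end{proof}

The next theorem allows the benchmark to have several components, each with its own kernel, law and lifetime. Disjoint lifetimes model switching, and overlapping ones model kernel combinations.

\begin{theorem}\label{thm:lin}
Suppose (as1)--(as3) hold. Let $f_t=\sum_{i=1}^m\mathbf{1}\{t\in J_i\}f_{i,t}$, where each $J_i$ is an interval, $f_{i,t}\in\cH_{p_i}$, and $\|f_{i,t}\|\le B_i$. Let $V_i$ be the residual variation of $\{f_{i,t}\}$ on $J_i$ relative to any $\Phi_i\in\cD_{\rm lin}(\cH_{p_i})$, and put $b_t:=\sum_{i:\,t\in J_i}B_i$. Then SWiRF satisfies
\begin{equation}\label{eq:lin}
\E\,\Reg(T)\le1+42\sum_{i=1}^m\sqrt{q\,|J_i|\,B_i(B_i+V_i)}+\frac1{\sqrt D}\sum_{t=1}^Tb_t .
\end{equation}
If the losses have $H$-Lipschitz derivatives, the last term can be replaced by $\frac H{2D}\sum_tb_t^2$.
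\end{theorem}
\begin{proof} See Appendix~\ref{app:lin}. \end{proof}

Take $D=T$, or $D=\lceil\sqrt T\rceil$ for the logistic and Huber losses. For a benchmark in the unit ball with $m$ consecutive regimes and total residual variation $V$, Theorem~\ref{thm:lin} gives
\begin{equation}\label{eq:simple}
\E\,\Reg(T)=\mathcal{O}\Big(\sqrt{T(m+V)\ln(PT)}\Big).
\end{equation}
Taking every law to be the identity recovers switching and path-length bounds. For a translating profile, the path length is of order $T$, whereas \eqref{eq:simple} applies with $m=1$ and $V=0$.

\paragraph{Drifting laws.} Suppose that $\beta_{t+1}=a_t\beta_t$, with $|a_t|\le1$ and $\sum_t\|a_{t+1}-a_t\|_\infty\le A\le T$. Freezing the multiplier on each of $m$ nearly equal intervals leaves $V\le\lceil T/m\rceil A$. With $m=\max\{1,\lceil\sqrt{TA}\rceil\}$, the regret is $\mathcal{O}\big((T^{1/2}+T^{3/4}A^{1/4})\sqrt{\ln(PT)}\big)$. Thus the law itself may change in every slot.

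\section{Online MKL under Nonlinear Dynamics}\label{sec:nonlin}

A nonlinear law exchanges energy among frequencies, so it cannot be analyzed one frequency at a time. This section shows that SWiRF nevertheless has sub-linear regret, and that its rate is the best possible.

\subsection{Dynamic regret analysis beyond linear laws}

Throughout this subsection, $f_1,\ldots,f_T$ lie in the unit ball of $\cH=\cH_p$ for some $p$, and have residual variation $V$ on $[1,T]$ relative to some $\Phi\in\cD(\cH)$. We write $\pi=\pi_p$ and $\omega:=3(V+2)$, and set $f_t:=0$ for $t\notin[1,T]$.

By \eqref{eq:law}, the distance between any two shifted copies of an orbit can only decrease with time. Each such distance may still drop abruptly. The next lemma shows that a sum of many shifted copies, spread over time, nearly keeps its norm when all of them are advanced by a few slots.

\begin{lemma}\label{lem:slow}
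Let $\{\alpha_{t,\bu}\}$ be finitely many real numbers indexed by $t\in\Z$ and $\bu\in\R^d$, with $\sum_{t,\bu}|\alpha_{t,\bu}|\le K$, and $\sum_{\bu}|\alpha_{t,\bu}|\le K/T$ for every $t$. Define $F(\tau):=\|\sum_{t,\bu}\alpha_{t,\bu}S_{\bu}f_{t+\tau}\|^2$. Then, for integers $1\le\ell<T/\omega$ and $0\le\tau\le\ell$,
\begin{equation}
|F(\tau)-F(0)|\le\frac{10K^2}{\ln\big(T/(\ell\omega)\big)} .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:slow}. \end{proof}

We will choose the coefficients so that $F(0)$ controls the correlation in \eqref{eq:linearize}, while $F(\tau)$ is small on average over $\tau$. The residuals themselves do not serve, because the benchmark may concentrate its energy on the rare frequencies where $G_J$ is large. We therefore flatten $G_J$ with a Chebyshev polynomial of degree $k$. This lowers its peaks to a fraction $1/k$ of the trivial bound at \emph{all} frequencies, at the price $K=3^k$.

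\begin{lemma}\label{lem:inverse}
Let $\rho_t\in[-1,1]$ and $\bx_t\in\R^d$ be arbitrary. Let $k$ and $L$ be positive integers, with $k$ odd and $kL\omega<T$. Split $[1,T]$ into consecutive blocks $J_1,\ldots,J_M$ of length $L$, the last possibly shorter, and define
\begin{equation}\label{eq:U}
U:=\frac1{ML^3}\sum_{b=1}^M\int\!\!\int_{\TT}|G_{J_b}(\bv,z)|^4\,dz\,\pi(\bv)\,d\bv .
\end{equation}
Then
\begin{equation}\label{eq:inverse}
\frac1{2T}\Big|\sum_{t=1}^T\rho_tf_t(\bx_t)\Big|\le\frac{\sqrt2}k+3^k\sqrt{\frac{10}{\ln\big(T/(kL\omega)\big)}}+3k^{3/2}\sqrt U .
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:inverse}. \end{proof}

Lemma~\ref{lem:white} makes $U$ small, and the first two terms in \eqref{eq:inverse} balance when $k$ is of order $\ln\ln T$.

\begin{theorem}\label{thm:nonlin}
Suppose (as1)--(as3) hold. Let $\{f_t\}$ lie in the unit ball of any $\cH_p$, with residual variation $V$ relative to any $\Phi\in\cD(\cH_p)$. With $N:=T/(q(V+2))$, SWiRF satisfies
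\begin{equation}
\E\,\Reg(T)\le CT\left(\frac1{\ln\ln(3+N)}+\frac1{D^{1/10}}\right).
\end{equation}
In particular, $\E\,\Reg(T)=\mathcal{O}(T/\ln\ln T)$ whenever $T\ge16$, $V\le T^{0.99}$, $P\le T$, and $\ln T\le D\le T$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:nonlin}. \end{proof}

\subsection{Matching lower bounds}

The iterated logarithm might appear to be an artifact of the analysis. Part (b) of the next theorem shows that it is the true rate.

\begin{theorem}\label{thm:lower}
Let $T\ge16$ and $\cL_t(\hat y)=|\hat y-y_t|$. In each setting below, for every randomized learner there are labels $y_t\in\{\pm1\}$ and a benchmark in the unit ball of $\cH$ for which the stated bound holds.

\smallskip\noindent(a) Let $\kappa$ satisfy (as3), and let $\bx_t=\mathbf{0}$. For $1\le m\le T/2$, against $m$ consecutive orbits of laws in $\cD_{\rm lin}(\cH)$,
\[
\E\,\Reg(T)\ge c\sqrt{mT\ln(T/m)} .
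\]
(b) Let $\kappa(\bu)=e^{-\|\bu\|^2/2}$, $d=T$, and $\bx_t=\be_t$. Against one orbit of a law in $\cD(\cH)$,
\[
\E\,\Reg(T)\ge cT/\ln\ln T .
\]
In fact, for every $(y_t)\in\{\pm1\}^T$, some such orbit has $y_tf_t(\bx_t)\ge c/\ln\ln T$ for all $t$.

\smallskip\noindent(c) With the kernel and inputs of (b), against one orbit of a linear contraction that need not commute with shifts, $\E\,\Reg(T)\ge T/\sqrt e$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Parts (a) and (c) are short, and the substance is in (b). A sequence of functions that simply encodes the labels violates non-expansiveness. We cancel all but a fraction $\delta$ of the violation by adding hidden components of energy $\mathcal{O}(\log^2(1/\delta))$. The remainder is absorbed by a monotone staircase of energy $\mathcal{O}(\delta\log T)$. These two costs mirror Lemmas~\ref{lem:inverse} and~\ref{lem:slow}, respectively.

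\begin{corollary}\label{cor}
Consider the kernel $e^{-\|\bu\|^2/2}$, inputs with $\|\bx_t\|\le1$, and the absolute loss with labels in $[-1,1]$. The supremum over $d$ of the minimax expected regret against orbits in the unit ball has the orders given in Table~\ref{tab:rates}. SWiRF with $D=T$ attains the first two simultaneously.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lin}--\ref{thm:lower}. For the last row, predicting zero has regret at most $T$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

This paper determined the dimension-free cost of tracking a function whose law of motion is unknown. Shift invariance and non-expansiveness together suffice for sub-linear regret. If the law is also linear, not knowing it costs only a factor $\sqrt{\log T}$. If it is not, the optimal rate is $T/\log\log T$. That rate is too slow for practical use, and the lower bound shows that any dimension-free improvement requires further assumptions.

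The results have some limits. The upper bounds concern data that do not react to the drawn features. The implementation assumes exact arithmetic, uses memory that grows with $T$, and has not been tested numerically. The nonlinear lower bound uses $d=T$, so it does not preclude faster rates on bounded domains of fixed dimension.

\appendix

\section{Proof of Lemma~\ref{lem:fast}}\label{app:fast}

Forming the features costs $\mathcal{O}(PDd)$ per slot. Fix $(\bv,I)$, and put $c_s:=\rho_se^{j\bv^\top\bx_s}$. For a dyadic $J=[\tau,\tau+\ell-1]\subseteq I$, let $F_J(z):=\sum_{s\in I,\,s<\tau}c_sz^{s-\tau}$. On the circle, $F_J$ and its conjugate are Laurent polynomials. The \emph{table} of $J$ lists the coefficients of $z^i$ in $F_J^a\bar F_J^b/(a!\,b!)$, for $|i|\le2q\ell$ and $0\le a,b\le q$.

For $J=\{t\}$, the modulus in \eqref{eq:psi} equals $|F_J(z)+\rho e^{j\bv^\top\bx_t}|$. By binomial expansion, $\psi_t^{\bv,I}(\pm1)$ is obtained from the entries with $i=0$ in $\mathcal{O}(q^3)$ operations. It remains to compute each table when its interval begins.

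The table of $I$ is trivial, since $F_I=0$. The table of the left half of $J$ is part of the table of $J$. For the right half $J'$, we have $F_{J'}=z^{-\ell/2}(F_J+E)$, where $E(z):=\sum_{s=\tau}^{\tau+\ell/2-1}c_sz^{s-\tau}$ is known when $J'$ begins. Hence
\[
\frac{F_{J'}^a\bar F_{J'}^b}{a!\,b!}=z^{(b-a)\ell/2}\sum_{a'\le a,\ b'\le b}\frac{F_J^{a'}\bar F_J^{b'}}{a'!\,b'!}\cdot\frac{E^{a-a'}\bar E^{b-b'}}{(a-a')!\,(b-b')!} .
\]
The prefactor and the last factor each involve exponents of modulus at most $q\ell/2$. The coefficients with $|i|\le q\ell$ on the left, which form the table of $J'$, therefore require only the table of $J$. The products $E^a\bar E^b$, and the displayed three-dimensional convolution in $(a,b,i)$, are computed by the fast Fourier transform in $\mathcal{O}(q^3\ell\log(q\ell))=\mathcal{O}(q^4\ell)$ operations.

Summing over the $\mathcal{O}(q)$ levels of subintervals gives $\mathcal{O}(q^5|I|)$. Summing over $I\in\cI$ gives $\mathcal{O}(q^6T)$ per frequency. Only tables of intervals containing the current slot are kept. Their sizes form geometric series, with total $\mathcal{O}(q^3T)$ per frequency. \qed

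\section{Proof of Lemma~\ref{lem:white}}\label{app:white}

We first show that for complex $G$ and $w$ with $|w|=1$, and for $b\ge0$,
\begin{equation}\label{eq:two}
\tfrac12\big(|G+w|^2+b\big)^q+\tfrac12\big(|G-w|^2+b\big)^q\le\big(|G|^2+b+2q\big)^q .
\end{equation}
Put $R:=|G|^2+1+b$ and $s:=2\,\mathrm{Re}(G\bar w)$, so that $s^2\le4R$. For $1\le i\le q/2$,
\[
\binom q{2i}=\binom qi\frac{(q-i)!}{(q-2i)!}\cdot\frac{i!}{(2i)!}\le\binom qi\Big(\frac{q-1}2\Big)^i .
\]
The left side of \eqref{eq:two} is thus $\sum_i\binom q{2i}R^{q-2i}s^{2i}\le\sum_i\binom qi(2q-2)^iR^{q-i}\le(R+2q-2)^q$, which proves \eqref{eq:two}.

Give the pair $(\bv,I)$ the value $1$ before $I$ begins, the value $\psi_t^{\bv,I}(\rho_t)$ after slot $t\in I$, and keep its last value once $I$ ends. The function $\psi=\psi_t^{\bv,I}$ is convex and $|\rho_t|\le1$, so
\[
\psi(\rho_t)\le\frac{\psi(1)+\psi(-1)}2+\rho_t\,\frac{\psi(1)-\psi(-1)}2 .
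\]
By \eqref{eq:two}, the first term is at most the previous value of the pair. Let $\Psi_t$ be the average value of all $W$ pairs after slot $t$. Then $\Psi_0=1$, and \eqref{eq:pred} gives $\Psi_t\le\Psi_{t-1}-\rho_t\hat y_t$. Since $\Psi_T\ge0$, the first claim follows.

By (as1), $-\rho_t\hat y_t\le\cL_t(0)-\cL_t(\hat y_t)\le1$, and so $\Psi_T\le2T$. Every pair therefore ends with value at most $2TW$; that is,
\[
\int_{\TT}|G_I(\bv,z)|^{2q}\,dz\le2TW(2q|I|)^q .
\]
The polynomial $G_I^q$ has at most $q|I|$ terms. By Cauchy--Schwarz and Parseval,
\[
\max_{|z|=1}|G_I(\bv,z)|^{2q}\le q|I|\cdot2TW(2q|I|)^q\le qe^q(2q|I|)^q .
\]
As $2e\,q^{1/q}<9$, we obtain $\max_{|z|=1}|G_I|\le3\sqrt{q|I|}$. Any interval $J$ is a disjoint union of members of $\cI$, with at most two of each length. Summing the geometric series gives \eqref{eq:white}, because $6/(1-2^{-1/2})<21$. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

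Consider one component with $B_i>0$, and drop its index. Let $\beta_t$ be its spectra, $a$ its multiplier, and $\bv_1,\ldots,\bv_D$ the frequencies drawn for its kernel. Define
\[
\check y_t:=\frac1D\sum_{l=1}^D\mathrm{Re}\big[\beta_t(\bv_l)e^{j\bv_l^\top\bx_t}\big].
\]
By \eqref{eq:spec} and (as2), $\check y_t$ is an unbiased estimate of the value of the component at $\bx_t$, with variance at most $B^2/D$.

Put $\epsilon_t:=\beta_t-a\beta_{t-1}$. Split $J$ greedily, from the left, into maximal segments $[s,s']$ with $\sum_{s<\tau\le s'}\|\epsilon_\tau\|_{L^2(\pi)}\le B$. There are at most $1+V/B$ segments. On each one, $\beta_t=a^{t-s}\beta_s+\sum_{s<\tau\le t}a^{t-\tau}\epsilon_\tau$. By the maximum principle, \eqref{eq:white} bounds the polynomial $z^{-\tau}G_{[\tau,s']}(\bv_l,z)$ at $z=a(\bv_l)$. Hence
\[
\Big|\sum_{t=s}^{s'}\rho_t\check y_t\Big|\le21\sqrt{q(s'-s+1)}\cdot\frac1D\sum_{l=1}^D\Big(|\beta_s(\bv_l)|+\sum_{s<\tau\le s'}|\epsilon_\tau(\bv_l)|\Big).
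\]
The segments are deterministic, and the average over $l$ has expectation at most $2B$. Summing over segments with Cauchy--Schwarz yields $\E|\sum_{t\in J}\rho_t\check y_t|\le42\sqrt{q|J|B(B+V)}$.

Now let $\tilde y_t$ be the sum of the estimates $\check y_t$ of the components active in slot $t$. By convexity and Lemma~\ref{lem:white}, $\E\sum_t[\cL_t(\hat y_t)-\cL_t(\tilde y_t)]$ is at most the first two terms of \eqref{eq:lin}. Further, $\tilde y_t$ has mean $f_t(\bx_t)$ and standard deviation at most $b_t/\sqrt D$. Lipschitz continuity gives $\E\cL_t(\tilde y_t)-\cL_t(f_t(\bx_t))\le b_t/\sqrt D$. For smooth losses, the first-order term has mean zero, as in \citep{gurtovaya}, and the bound becomes $Hb_t^2/(2D)$. \qed

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}

\paragraph{Step 1: correlations are nearly monotone.} For $t\in\Z$, let $\epsilon_t:=\|f_{t+1}-\Phi(f_t)\|$. Since $\Phi(0)=0$, we have $\sum_t\epsilon_t\le V+2$ and $\|f_{t+1}\|\le\|f_t\|+\epsilon_t$. The total increase of $\|f_t\|^2$ over $\Z$ is thus at most $2(V+2)$, and it equals the total decrease. Therefore the numbers
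\[
\eta_t:=2\epsilon_t+\tfrac12\big[\|f_t\|^2-\|f_{t+1}\|^2\big]^+
\]
satisfy $\sum_t\eta_t\le\omega$. By \eqref{eq:law},
\[
\|S_{\bu}f_{s+1}-S_{\bu'}f_{t+1}\|\le\|S_{\bu}f_s-S_{\bu'}f_t\|+\epsilon_s+\epsilon_t .
\]
Both distances are at most $2$, so the squared distance grows by at most $4(\epsilon_s+\epsilon_t)$. Polarization gives
\begin{equation}\label{eq:mono}
\langle S_{\bu}f_{s+1},S_{\bu'}f_{t+1}\rangle-\langle S_{\bu}f_s,S_{\bu'}f_t\rangle\ge-\eta_s-\eta_t .
\end{equation}

Define $F^+$ like $F$, with $|\alpha_{t,\bu}|$ in place of $\alpha_{t,\bu}$. Then $F^+(i+1)-F^+(i)$ is the sum of the increments \eqref{eq:mono} at times $(s+i,t+i)$, weighted by $|\alpha_{s,\bu}\alpha_{t,\bu'}|$. Let $\mu_i\ge0$ be the weighted sum of their positive parts. By \eqref{eq:mono}, the weighted sum of their negative parts is at most $r:=2K^2\omega/T$. Hence
\begin{equation}\label{eq:incr}
F^+(i+1)-F^+(i)\ge\mu_i-r,\qquad|F(i+1)-F(i)|\le\mu_i+r .
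\end{equation}

\paragraph{Step 2: $F^+$ is the Fourier transform of a small measure.} Let $\beta_t$ be the spectrum of $f_t$, and set
\[
A(\bv,z):=\sum_{t,\bu}|\alpha_{t,\bu}|e^{j\bv^\top\bu}z^t,\qquad B(\bv,z):=\sum_t\beta_t(\bv)z^{-t}.
\]
Then $F^+(\tau)=\int\big|\int_{\TT}ABz^\tau dz\big|^2\pi(\bv)\,d\bv$. By Cauchy--Schwarz and Parseval,
\[
\Big(\int_{\TT}|AB|\,dz\Big)^2\le\frac{K^2}T\sum_t|\beta_t(\bv)|^2 .
\]
Expand the square in $F^+$ as a double integral over the circle, and use $\sum_t\|f_t\|^2\le T$. This gives $F^+(\tau)=\int e^{j\tau\theta}d\nu(\theta)$ for a complex measure $\nu$ of total variation at most $K^2$. The classical bound $|\sum_{\tau=1}^R\sin(\tau\theta)/\tau|\le2$, valid for all $R$ and $\theta$, now yields
\begin{equation}\label{eq:hilbert}
\sum_{\tau=1}^R\frac{F^+(\tau)-F^+(-\tau)}\tau\le4K^2 .
\end{equation}

\paragraph{Step 3: conclusion.} Let $\mu:=\sum_{i=0}^{\ell-1}\mu_i$. By \eqref{eq:incr}, $F^+(\tau)-F^+(-\tau)\ge\mu\mathbf{1}\{\tau\ge\ell\}-2\tau r$ for all $\tau\ge1$. Take $R=\lfloor T/\omega\rfloor$ in \eqref{eq:hilbert}, and use $\sum_{\tau=\ell}^R1/\tau\ge\ln(T/(\ell\omega))$, to find
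\[
\mu\ln\big(T/(\ell\omega)\big)\le4K^2+2Rr\le8K^2 .
\]
Also, $\ell r=2K^2\ell\omega/T\le2K^2/\ln(T/(\ell\omega))$. For $0\le\tau\le\ell$, \eqref{eq:incr} gives $|F(\tau)-F(0)|\le\mu+\ell r$, and the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}

\paragraph{Step 1: flattening.} Since $k$ is odd, there is a real polynomial $\chi$ of degree $(k-1)/2$ such that $r\chi(r^2)=\sin(k\arcsin r)/k$. Up to sign, the right side is the $k$th Chebyshev polynomial divided by $k$. The Chebyshev recurrence shows that the absolute values of the coefficients of $\chi$ sum to at most $3^k/k$. For $0\le r\le1$,
\begin{equation}\label{eq:cheb}
|r\chi(r^2)|\le1/k,\qquad|r-r\chi(r^2)|\le3kr^2 .
\end{equation}
For the second bound, write $r=\sin\theta$ with $0\le\theta\le1.6r$. The function $\sin\theta-\sin(k\theta)/k$ and its derivative vanish at $0$, and its second derivative is bounded by $2k$. Its modulus is therefore at most $k\theta^2\le3kr^2$.

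Put $g_b:=G_{J_b}/L$, so that $|g_b|\le1$ on the circle, and define
\[
Y_b(\bv,z):=\chi(|g_b|^2)\,g_b=\sum_tY_{b,t}(\bv)z^t,\qquad\frac1M\sum_{b=1}^MY_{b,t}(\bv)=\sum_{\bu}\alpha_{t,\bu}e^{j\bv^\top\bu}.
\]
The coefficients $\alpha_{t,\bu}$ are real, and finitely many are nonzero.

Call the sum of the absolute values of the coefficients of such an expansion its \emph{mass}. The mass of $g_b$ is at most $1$ in total, and at most $1/L$ at each power of $z$. The same then holds for every $|g_b|^{2i}g_b$. The powers of $z$ in $Y_b$ lie in the window $\Omega_b$ of $kL$ slots obtained by extending $[(b-1)L+1,bL]$ by $(k-1)L/2$ on both sides. Each slot belongs to at most $k$ windows, and $ML\ge T$. Hence $\{\alpha_{t,\bu}\}$ satisfies the hypotheses of Lemma~\ref{lem:slow} with $K=3^k$.

\paragraph{Step 2: $F$ is small on average.} Let $Z_{b,\tau}(\bv):=\sum_tY_{b,t}(\bv)\beta_{t+\tau}(\bv)$, so that
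\[
F(\tau)=\int\Big|\frac1M\sum_bZ_{b,\tau}\Big|^2\pi\le\frac1M\sum_b\int|Z_{b,\tau}|^2\pi .
\]
For $0\le\tau<kL$, the indices $t+\tau$ lie in a set $\Omega_b'$ of at most $2kL$ slots. Thus $Z_{b,\tau}$ is the coefficient of $z^{-\tau}$ in $Y_b\sum_{s\in\Omega_b'}\beta_sz^{-s}$. Since $|Y_b|\le1/k$ everywhere by \eqref{eq:cheb}, Parseval gives
\[
\sum_{\tau=0}^{kL-1}\int|Z_{b,\tau}|^2\pi\le\frac1{k^2}\sum_{s\in\Omega_b'}\|f_s\|^2\le\frac{2kL}{k^2}.
\]
So $F(\tau)\le2/k^2$ for some $0\le\tau<kL$. Lemma~\ref{lem:slow} with $\ell=kL$ yields
\begin{equation}\label{eq:F0}
F(0)\le\frac2{k^2}+\frac{10\cdot9^k}{\ln\big(T/(kL\omega)\big)} .
\end{equation}

\paragraph{Step 3: undoing the flattening.} Let $g_{b,t}$ be the coefficient of $z^t$ in $g_b$. By \eqref{eq:spec},
\[
\frac1{ML}\sum_t\rho_tf_t(\bx_t)=\int\frac1M\sum_bZ_{b,0}\,\pi+\frac1M\sum_b\int\sum_{t\in\Omega_b}(g_{b,t}-Y_{b,t})\beta_t\,\pi .
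\]
The first term has modulus at most $\sqrt{F(0)}$. By Cauchy--Schwarz, Parseval and \eqref{eq:cheb}, the second has modulus at most
\[
\frac{\sqrt{kL}}M\sum_b\Big(\int\!\!\int_{\TT}9k^2|g_b|^4\,dz\,\pi\Big)^{1/2}\le3k^{3/2}\sqrt U .
\]
Together with \eqref{eq:F0} and $ML\le2T$, this proves \eqref{eq:inverse}. \qed

\section{Proof of Theorem~\ref{thm:nonlin}}\label{app:nonlin}

By \eqref{eq:linearize} and Lemma~\ref{lem:white},
\begin{equation}\label{eq:red}
\Reg(T)\le1+\Big|\sum_t\rho_tf_t(\bx_t)\Big| .
\end{equation}
The right side is at most $1+T$. By enlarging $C$, we may therefore assume that $\ln\ln N\ge4$.

We first bound $\E U$. For each block,
\[
\int_{\TT}|G_{J_b}(\bv,z)|^4dz=\sum_{t_1+t_2=t_3+t_4}\rho_{t_1}\rho_{t_2}\rho_{t_3}\rho_{t_4}\,e^{j\bv^\top\bu},\qquad\bu=\bx_{t_1}+\bx_{t_2}-\bx_{t_3}-\bx_{t_4},
\]
where the sum has at most $L^3$ terms. Replace the integral against $\pi$ in \eqref{eq:U} by the average over the frequencies $\bv_1,\ldots,\bv_D$ drawn from $\pi$. Whatever the residuals are, each term changes by at most $|\kappa_p(\bu)-D^{-1}\sum_le^{j\bv_l^\top\bu}|$. By (as2), this has expectation at most $D^{-1/2}$. At a drawn frequency, \eqref{eq:white} and Parseval give $\int_{\TT}|G_{J_b}|^4dz\le441qL\cdot L$. Hence
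\[
\E U\le441q/L+D^{-1/2}.
\]

Choose $L=\lceil q\sqrt N\rceil$, and let $k$ be the largest odd integer not exceeding $\min\{\frac14\ln\ln N,\ D^{1/10}\}$. Then $T/(kL\omega)\ge\sqrt N/(6k)>1$, so Lemma~\ref{lem:inverse} applies. Since $3^k\le(\ln N)^{1/3}$, the second term of \eqref{eq:inverse} is $\mathcal{O}((\ln N)^{-1/6})=\mathcal{O}(1/k)$. The third has expectation at most $3k^{3/2}(21N^{-1/4}+D^{-1/4})=\mathcal{O}(1/k)$. Thus \eqref{eq:red} gives $\E\,\Reg(T)=\mathcal{O}(T/k)$, and $k$ is at least a third of the minimum that defines it. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Draw the labels as independent uniform signs. Any learner has expected loss at least $1$ per slot, while a benchmark in the unit ball has loss $1-y_tf_t(\bx_t)$. It therefore suffices to bound $\E\sup\sum_ty_tf_t(\bx_t)$ from below, where the supremum is over the admissible benchmarks.

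\subsection*{Parts (a) and (c)}

The spectra $\pm e^{j\xi t\sgn(v_1)}$ form an orbit of a law in $\cD_{\rm lin}(\cH)$, with $f_t(\mathbf{0})=\pm\cos(\xi t)$. The lower bound of \citet{salem} gives $\E\max_\xi|\sum_{t=1}^ny_t\cos(\xi t)|\ge c\sqrt{n\ln n}$ for $n\ge2$. Applying it on each of $m$ blocks of length at least $\lfloor T/m\rfloor$ proves (a).

For (c), the spectra $-jy_tv_t$ are orthonormal under $\pi=\mathcal{N}(\mathbf{0},\bI)$, and the corresponding functions satisfy $f_t(\be_t)=y_t/\sqrt e$. The linear map that sends $f_t$ to $f_{t+1}$ for $t<T$, and vanishes on the orthogonal complement of $f_1,\ldots,f_{T-1}$, is a contraction.

\subsection*{Part (b)}

Fix the labels. We first design the matrix of cross-spectra that the orbit should have, then realize it in $\cH$, and finally construct the law.

\paragraph{Step 1: building blocks.} Here $\pi=\mathcal{N}(\mathbf{0},\bI)$ on $\R^T$. Let $h_i:=\sqrt2\,e^{-v_i^2/2}-1\in[-1,1]$. For $\cA\subseteq[1,T]$, write $h^{\cA}:=\prod_{i\in\cA}h_i$, and likewise for other sequences. Then
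\begin{equation}\label{eq:phi}
\varphi_{\cA}(\bu):=\int h^{\cA}e^{j\bv^\top\bu}\pi(\bv)\,d\bv=\prod_{i\in\cA}\big(e^{-u_i^2/4}-e^{-u_i^2/2}\big)\prod_{i\notin\cA}e^{-u_i^2/2}\ \ge\ 0,
\end{equation}
and $\varphi_{\cA}(\mathbf{0})=\mathbf{1}\{\cA=\emptyset\}$.

Let $k:=\lceil\log_2\ln T\rceil\ge2$ and $\delta:=2k^22^{-k}\le2k^2/\ln T$. For a real polynomial $\chi$ of degree at most $k$, Bernstein's inequality applied twice to the trigonometric polynomial $\chi(\frac12\sin\theta)$ gives $|\chi''(0)|/2\le2k^2\max_{|r|\le1/2}|\chi(r)|$. By Hahn--Banach, there is a signed measure $\sigma$ on $[-\frac12,\frac12]$, of total variation $\|\sigma\|\le2k^2$, whose moments $\sigma_i:=\int r^id\sigma(r)$ satisfy
\begin{equation}\label{eq:mom}
\sigma_i=\mathbf{1}\{i=2\}\quad(0\le i\le k),\qquad|\sigma_i|\le\delta\quad(i>k).
\end{equation}

Let $\xi,\theta,\xi',\theta'$ be independent uniform angles. From here on, $\E$ averages over these only. For $s,t\in\Z$, put
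\[
c_t:=\cos(\xi t+\theta),\qquad c_t':=\cos(\xi't+\theta'),\qquad\gamma_t:=\tfrac12(c_t+c_t'),\qquad K_{st}:=c_sc_t'+c_s'c_t,
\]
and $Q^{\cA}_{st}:=\E[K_{st}\gamma^{\cA}]$. Expanding into exponentials shows that a product of $c_t$'s has nonnegative mean, which vanishes unless some signed sum of its indices is zero. Moreover, $\E c_t=0$ and $\E c_sc_t=\frac12\mathbf{1}\{s=t\}$. Consequently,
\begin{equation}\label{eq:Q}
Q^{\cA}_{st}\ge0,\qquad Q^{\cA}_{st}=0\ \text{ if }|s|>T^2,\qquad Q^{\emptyset}_{st}=0,\qquad Q^{\cA}_{st}=\tfrac18\mathbf{1}\{\{s,t\}=\cA\}\ \text{ if }|\cA|=2 .
\end{equation}

Define the staircase $\tilde K_{st}:=\sum_{|i|\le2T^2}\sgn(i)K_{s-i,t-i}$, with $\sgn(0)=0$, and let $\tilde Q^{\cA}_{st}:=\E[\tilde K_{st}\gamma^{\cA}]$. By \eqref{eq:Q}, $\tilde Q^{\cA}_{st}=\sum_{i\in\Z}\sgn(i)Q^{\cA}_{s-i,t-i}$ for $s,t\in[1,T]$. Therefore
\begin{equation}\label{eq:stair}
\tilde Q^{\cA}_{s+1,t+1}-\tilde Q^{\cA}_{st}=Q^{\cA}_{s+1,t+1}+Q^{\cA}_{st},\qquad1\le s,t<T .
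\end{equation}

Let $\bK$ and $\tilde\bK$ be the corresponding symmetric $T\times T$ matrices, and let $\bTh$ be the Toeplitz matrix with entries $\cos(\xi(s-t))+\cos(\xi'(s-t))$. For $\bw\in\R^T$, put $X:=\sum_tw_te^{j(\xi t+\theta)}$, and define $X'$ likewise. With $\lambda(\phi):=\sum_{|i|\le2T^2}\sgn(i)e^{-ji\phi}$, we have
\begin{gather*}
\bw^\top\bTh\bw=|X|^2+|X'|^2,\qquad\bw^\top\bK\bw=2\,\mathrm{Re}X\;\mathrm{Re}X',\\
\bw^\top\tilde\bK\bw=\mathrm{Re}\big[XX'\lambda(\xi+\xi')+X\overline{X'}\lambda(\xi-\xi')\big].
\end{gather*}
Setting $\Gamma:=\frac12\big(|\lambda(\xi+\xi')|+|\lambda(\xi-\xi')|\big)$, it follows that
\begin{equation}\label{eq:psd}
\bTh\pm\bK\succeq\mathbf{0},\qquad\Gamma\bTh+\tilde\bK\succeq\mathbf{0}.
\end{equation}
Since $|\lambda(\phi)|\le2\min\{2T^2,1/|\sin(\phi/2)|\}$, we also have $\E\Gamma=\mathcal{O}(\ln T)$.

\paragraph{Step 2: a monotone cross-spectrum.} Consider the Riesz products
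\[
R_r:=\prod_{i=1}^T(1+ry_i\gamma_ih_i),\qquad R^+:=\prod_{i=1}^T(1+\gamma_ih_i),
\]
which are nonnegative for $|r|\le1$. Let $\bg:=[y_1h_1,\ldots,y_Th_T]^\top$, and let $\mathbf{G}$ be $\bg\bg^\top$ with its diagonal set to zero. Define
\begin{equation}\label{eq:M}
\bM(\bv):=2\bI+\mathbf{G}+8\,\E\Big[\bTh\!\int R_r\,d|\sigma|(r)-\bK\!\int R_r\,d\sigma(r)\Big]+8\delta\,\E\big[(\Gamma\bTh+\tilde\bK)R^+\big].
\end{equation}
The last two terms are positive semidefinite by \eqref{eq:psd}, and $\bI+\mathbf{G}\succeq\bg\bg^\top$ because $|h_i|\le1$. Thus
\begin{equation}\label{eq:dom}
\bM(\bv)\succeq\bI+\bg\bg^\top .
\end{equation}

Expand $\bM(\bv)=\sum_{\cA}\bM^{\cA}h^{\cA}$. We have $\E[K_{st}\int R_r\,d\sigma]=\sum_{\cA}\sigma_{|\cA|}y^{\cA}Q^{\cA}_{st}h^{\cA}$. By \eqref{eq:mom} and \eqref{eq:Q}, the terms with $|\cA|\le k$ cancel $\mathbf{G}$ exactly in \eqref{eq:M}. The contributions of $2\bI$ and $\bTh$ depend on $(s,t)$ only through $s-t$. Hence
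\[
M^{\cA}_{st}=(\text{a function of }\cA\text{ and }s-t)-8\cdot\mathbf{1}\{|\cA|>k\}\,\sigma_{|\cA|}\,y^{\cA}Q^{\cA}_{st}+8\delta\,\tilde Q^{\cA}_{st}.
\]
When $(s,t)$ moves to $(s+1,t+1)$, the middle term changes by at most $8\delta(Q^{\cA}_{s+1,t+1}+Q^{\cA}_{st})$ in modulus. By \eqref{eq:stair}, the last term increases by exactly this amount. So
\begin{equation}\label{eq:Mmono}
M^{\cA}_{s+1,t+1}\ge M^{\cA}_{st}\qquad\text{for all }\cA\text{ and }1\le s,t<T .
\end{equation}
Further, $M^{\emptyset}_{tt}=\Lambda$ for every $t$, where
\[
\Lambda:=2+16\|\sigma\|+16\delta\,\E\Gamma=\mathcal{O}(k^2)=\mathcal{O}\big((\ln\ln T)^2\big).
\]

Let $C_{st}(\bu):=\Lambda^{-1}\int M_{st}e^{j\bv^\top\bu}\pi=\Lambda^{-1}\sum_{\cA}M^{\cA}_{st}\varphi_{\cA}(\bu)$. Then $C_{tt}(\mathbf{0})=1$, and \eqref{eq:phi} and \eqref{eq:Mmono} give $C_{s+1,t+1}(\bu)\ge C_{st}(\bu)$ for every $\bu$. With $r_t:=e^{-t/T}$, the \emph{target distances} $\Delta_{st}(\bu):=r_s^2+r_t^2-2r_sr_tC_{st}(\bu)$ therefore satisfy
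\begin{equation}\label{eq:contract}
\Delta_{s+1,t+1}(\bu)\le e^{-2/T}\Delta_{st}(\bu).
\end{equation}
Also, $\Lambda\Delta_{st}(\bu)$ is the $\pi$-average of the Hermitian form of $\bM(\bv)$ at $r_se^{j\bv^\top\bu}\be_s-r_t\be_t$. By \eqref{eq:dom},
\begin{equation}\label{eq:sep}
\Delta_{st}(\bu)\ge\frac2{e^2\Lambda}\quad(s\ne t),\qquad\Delta_{tt}(\bu)\ge\frac2{e^2\Lambda}\big(1-e^{-\|\bu\|^2/2}\big).
\end{equation}

\paragraph{Step 3: realization in $\cH$.} Scalar spectra have a rank-one cross-spectrum, whereas $\bM$ has full rank. We separate the extra directions by fast chirps. Let $\mathbf{N}(\bv)$ be the positive square root of $\bM(\bv)-\bg\bg^\top$. It is real, bounded, continuous, and even in $\bv$. For a parameter $n>0$, let $\zeta(\bv):=e^{jnv_1|v_1|}$, and define
\[
\beta_t(\bv):=\frac{r_t}{\sqrt\Lambda}\Big(y_th_t+\sum_{l=1}^TN_{tl}(\bv)\,\zeta(\bv)^l\Big).
\]
As $\beta_t(-\bv)=\overline{\beta_t(\bv)}$, this is the spectrum of some $f_t\in\cH$. Moreover,
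\begin{equation}\label{eq:cross}
\beta_s\overline{\beta_t}=\frac{r_sr_t}\Lambda M_{st}+\sum_{0<|l|\le T}b_{stl}\,\zeta^l,
\end{equation}
with bounded functions $b_{stl}$ that do not depend on $n$.

For every $b\in L^1(\R^T)$ and every integer $l\ne0$,
\begin{equation}\label{eq:vdc}
\sup_{\bu}\Big|\int b(\bv)\zeta(\bv)^le^{j\bv^\top\bu}d\bv\Big|\to0\qquad\text{as }n\to\infty .
\end{equation}
Indeed, if $b$ is the indicator of a box on one side of $\{v_1=0\}$, the integral in $v_1$ is a Fresnel integral, which is $\mathcal{O}(n^{-1/2})$ uniformly in $\bu$. Linear combinations of such indicators are dense in $L^1$.

By \eqref{eq:cross} and \eqref{eq:vdc}, as $n\to\infty$ we have $\|f_t\|\to r_t<1$, and $\|S_{\bu}f_s-f_t\|^2\to\Delta_{st}(\bu)$ uniformly in $\bu$. For $s=t$ we need a finer estimate near $\bu=\mathbf{0}$. The error in that case is $2(E_t(\mathbf{0})-E_t(\bu))$, where
\[
E_t(\bu):=\int\Big(|\beta_t|^2-\frac{r_t^2}\Lambda M_{tt}\Big)e^{j\bv^\top\bu}\pi(\bv)\,d\bv
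\]
is real and even. Since $\pi$ has finite second moments, \eqref{eq:vdc} shows that both $E_t$ and its Hessian tend to zero uniformly. The error is thus $o(1)\min\{1,\|\bu\|^2\}$, uniformly in $\bu$.

In view of \eqref{eq:sep}, for large $n$ every $\|S_{\bu}f_s-f_t\|^2$ is within a factor $e^{\pm1/T}$ of $\Delta_{st}(\bu)$. Then \eqref{eq:contract} gives
\begin{equation}\label{eq:ne}
\|S_{\bu}f_{s+1}-f_{t+1}\|\le\|S_{\bu}f_s-f_t\|\qquad\text{for all }\bu\text{ and }1\le s,t<T .
\end{equation}
Finally, \eqref{eq:phi} and \eqref{eq:vdc} give $y_tf_t(\be_t)\to r_t(e^{-1/4}-e^{-1/2})/\sqrt\Lambda$. Fix $n$ so large that \eqref{eq:ne} holds and, for all $t$,
\begin{equation}\label{eq:margin}
\|f_t\|\le1,\qquad y_tf_t(\be_t)\ge\frac1{20\sqrt\Lambda}\ge\frac c{\ln\ln T}.
\end{equation}

\paragraph{Step 4: the law.} By \eqref{eq:ne}, the assignment $S_{\bu}f_t\mapsto S_{\bu}f_{t+1}$, for $t<T$ and $\bu\in\R^T$, is well defined and non-expansive. The Kirszbraun--Valentine theorem states that a non-expansive map between subsets of Hilbert spaces has a non-expansive extension to the whole space \citep{valentine}. Let $\Phi_0$ be such an extension, followed by the projection onto the unit ball.

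Being abelian, the group $\R^T$ has a translation-invariant mean $\mathfrak{m}$ on its bounded functions. Define $\Phi$ through
\[
\langle\Phi(f),g\rangle:=\mathfrak{m}_{\bu}\,\langle S_{-\bu}\Phi_0(S_{\bu}f),g\rangle,\qquad f,g\in\cH .
\]
Each map $S_{-\bu}\Phi_0S_{\bu}$ is non-expansive and sends $f_t$ to $f_{t+1}$, so the same holds for $\Phi$. Invariance of $\mathfrak{m}$ makes $\Phi$ commute with all shifts. Thus $\Phi\in\cD(\cH)$, and $\{f_t\}$ is an orbit of $\Phi$ that satisfies \eqref{eq:margin}. This proves (b). \qed

\end{document}
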